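\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,dsfont,enumerate,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{algo}[theo]{Algorithm}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\hg}{\hat{\gamma}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Two-sided non-asymptotic large deviations estimates for the Adaptive Multilevel Splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
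\maketitle

\begin{abstract}
The Adaptive Multilevel Splitting (AMS) algorithm estimates a small probability $p$ with $n$ replicas, $k$ of which are resampled at each iteration. We study it for continuous strong Markov processes and general importance functions, assuming that levels are crossed immediately, that scores have no atoms and that the algorithm stops. Errors are maximized over $\lfloor\log_2(1/p)\rfloor$ thresholds, the last of which defines $p$.

For every $n$ and every $k\le\min(\sqrt n,n/2)$, we prove upper and lower bounds on the mean error due to relative deviations larger than a fixed $\epsilon\le1/4$. The bounds match up to factors $\log(1/p)$ and to model-independent constants in the exponent. They depend on one random variable, built from the committor along a reactive trajectory. As $n\to\infty$, the large deviations rate lies between two universal multiples of $\epsilon^2/(V+B\epsilon)$, where $V$ is a variance parameter and $B$ is its largest conditional counterpart.

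We also obtain a quantitative description of the apparent bias. Examples show that the variance can be of optimal order while the rate is of the order of crude Monte-Carlo, and that adding replicas can destroy a correct estimate.
\end{abstract}

\section{Introduction}

Splitting methods compute the probability of a rare transition of a Markov process $X$ without modifying its dynamics. The user chooses an importance function $\xi$, and the score $S$ of a trajectory is the highest level of $\xi$ that it reaches before falling back into its initial metastable state. To estimate $p=\PP(S>a)$, the Adaptive Multilevel Splitting algorithm \cite{CG} simulates $n$ trajectories. It then repeatedly replaces the $k$ with the lowest scores by branching from the others.

The algorithm is best understood in the idealized setting, where the new replicas are exact independent samples of a conditional distribution \cite{GHM,BLR}. This corresponds to taking for $\xi$ the committor function, which is unknown in practice. In that setting, Br\'ehier \cite{B} proved a Large Deviations Principle for the estimator, for fixed $k$ and $n\to\infty$. The rate for a relative error $\epsilon$ is of order $\epsilon^2/\log(1/p)$, against $\epsilon^2p$ for crude Monte-Carlo.

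The conclusion of \cite{B} raises two questions about the algorithm which is used in practice. The first is how the rate depends quantitatively on $\xi$. The second is how large deviations are related to the \emph{apparent bias}: when the transition has several channels, the estimator may be too small in nearly every run, although it is unbiased \cite{GHSZ,BGGLR}.

In this paper we answer these questions with estimates that hold at every sample size, and whose constants depend neither on the process, nor on $\xi$, nor on $p$. We work under Assumption~\ref{ass} below. Let $N=\lfloor\log_2(1/p)\rfloor$, and choose thresholds $a_1<\dots<a_N=a$ with $p_j=\PP(S>a_j)=p^{j/N}$. A single run gives estimators $\hat p_j$ of all the $p_j$. Along a trajectory conditioned to exceed $a_j$, consider
\[
R_j=\sum_{i=1}^j\frac{\PP(S>a_j\mid\text{position when $a_i$ is first exceeded})}{\PP(S>a_j\mid S>a_i)} .
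\]
We call $R_j$ the \emph{resistance} of the trajectory. It equals $j$ in the idealized setting. It is large if the trajectory visits points which are much more promising than $\xi$ suggests.

Let $\rho_j$ be the largest conditional median, along the trajectory, of the resistance which remains to be accumulated. Let $\Phi_n=\max_j\E[e^{-n/\rho_j}\mid S>a_j]$. Our main result, Theorem~\ref{th:main}, implies that for $k\le\min(\sqrt n,n/2)$ and $\epsilon\le 1/4$,
\[
\frac cN\,\Phi_n^{\,C}\ \le\ \max_j\E\Bigl[\Bigl|\frac{\hat p_j}{p_j}-1\Bigr|\,;\,\Bigl|\frac{\hat p_j}{p_j}-1\Bigr|>\epsilon\Bigr]\ \le\ \frac{CN}{\epsilon}\,\Phi_n^{\,c\epsilon^2},
\]
with universal constants $c,C>0$.

In the limit $n\to\infty$ we also find the dependence on $\epsilon$. By Theorem~\ref{th:rate}, the event $\max_j|\hat p_j/p_j-1|>\epsilon$ has an exponential rate of order
\[
\frac{\epsilon^2}{V+B\epsilon}.
\]
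Here $V$ is the largest mean of the $R_j$. The parameter $B$ is the largest mean remaining resistance from any point that a trajectory can visit, however unlikely the visit is. The reason is that a single replica at such a point can found a family large enough to change the result, at an entropy cost which is only linear in the size of the family.

Theorem~\ref{th:bias} deals with the apparent bias. Trajectories of resistance much smaller than $n/N$ are counted correctly. Those of resistance much larger than $n$ are missed, unless the estimate has already collapsed at some threshold. Thus the typical value of the resistance governs the apparent bias, its mean governs the variance, and its largest conditional mean governs the large deviations at fixed $\epsilon$.

Our results have two limitations. We find the rate up to universal factors, and we do not identify an exact rate function. Also, the lower bounds concern the worst of the $N$ thresholds. Section~\ref{sect:single} shows that this cannot be avoided at finite $n$: the error at the last threshold alone is not even approximately monotone in $n$.

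Beyond the idealized setting, unbiasedness was proved in \cite{BGGLR} and a Central Limit Theorem for $k=1$ in \cite{CDGR}. The small noise behavior of the asymptotic variance is analyzed in \cite{CMR}. Concentration inequalities for related particle systems, under uniform bounds on the semigroup, are given in \cite{DR,JR}. The use of typical values of a likelihood ratio in place of its variance is due to Chatterjee and Diaconis \cite{CD} for importance sampling. It gives upper bounds on the sampling error of Sequential Monte-Carlo in \cite{Getal}, and our upper bounds use a truncation of the same kind. We know of no earlier lower bound on the deviations of AMS which matches an upper bound model by model.

The proofs borrow two further ideas. Proposition~\ref{propo:loss} adapts to interacting replicas the relation between survival probability and electrical resistance on trees, due to Lyons \cite{L}. Lemma~\ref{lem:carleson} combines the median form of the John--Nirenberg argument \cite{S} with the martingale Carleson embedding. The main new step is a change of the selection rule, which makes a rare family grow quadratically in the resistance that it accumulates.

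Section~\ref{sect:desc} describes the algorithm, and Section~\ref{sect:results} states the theorems. Section~\ref{sect:strategy} presents the auxiliary estimates from which they are deduced in Section~\ref{sect:proof}. Comparisons and examples are in Section~\ref{sect:comp}. The auxiliary estimates are proved in Section~\ref{sect:tech}, and Section~\ref{sect:conclusion} lists some open questions.

\section{Description of the Adaptive Multilevel Splitting algorithm}\label{sect:desc}

\subsection{Assumptions}

Let $X$ be a strong Markov process in a Polish space, continuous up to its lifetime $\zeta$. Typically, $\zeta$ is the hitting time of a metastable set. Let $\xi$ be a continuous real function with $\xi(X_0)=0$ almost surely, and set
\[
T_z=\inf\{t<\zeta:\ \xi(X_t)>z\},\qquad S=\sup_{t<\zeta}\xi(X_t).
\]
Throughout the paper, $p=\PP(S>a)\in(0,1/2]$ and $1\le k\le n/2$, and the following assumption is in force.

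\begin{assumption}\label{ass}
If $z=\xi(x)\in[0,a]$, then under $\PP_x$ we have $T_z=0$ almost surely, and the law of $S$ has no atom in $[0,a]$. Algorithm~\ref{algo} stops almost surely.
\end{assumption}

The last condition holds if $\PP_x(S>a)$ is bounded below on $\{0\le\xi\le a\}$, because a replica with score above $a$ is never eliminated. The assumption is satisfied, for instance, by the non-degenerate diffusions of \cite[Lemma 2.3]{CDGR}.

Set $N=\lfloor\log_2(1/p)\rfloor$ and $p_i=p^{i/N}$. Fix $0=a_0<a_1<\dots<a_N=a$ such that $\PP(S>a_i)=p_i$. Then
\begin{equation}\label{eq:ratio}
2p_i\le p_{i-1}\le4p_i .
\end{equation}
The algorithm does not use these thresholds.

For $i\ge1$, let $\F_i$ be generated by $T_{a_i}$ and the trajectory up to that time. Let $\F_0$ be trivial, and write $\E_i=\E[\,\cdot\mid\F_i]$. A \emph{test function of order $i$} is a bounded $\F_i$-measurable function of the trajectory which vanishes on $\{S\le a_i\}$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

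\subsection{The algorithm}

For $z>0$, let $\pi_z(X,\cdot)$ be the law of the trajectory obtained by copying $X$ up to $T_z$ and continuing with the Markov dynamics. It is the Dirac mass at $X$ if $S(X)\le z$. By convention, $\pi_0(X,\cdot)=\PP$.

\begin{algo}[Adaptive Multilevel Splitting]\label{algo}
~

\noindent{\bf Initialization:} Sample $n$ independent trajectories $X^1,\dots,X^n$ with law $\PP$.

\noindent{\bf Iterations:} Let $Z$ be the $k$-th smallest score. While $Z\le a$:
\begin{itemize}
\item eliminate the $k$ replicas with score at most $Z$;
\item for each of them independently, choose a parent $X^\ell$ uniformly among the $n-k$ survivors, and sample a new replica with law $\pi_Z(X^\ell,\cdot)$;
\item update $Z$.
\end{itemize}
\end{algo}

After $J$ iterations, the \emph{common weight} is $\omega=n^{-1}(1-k/n)^J$. The system \emph{at level $a_i$} is the one obtained after all the iterations with $Z\le a_i$. For this system we define
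\[
\hat p_i=\omega\,{\rm Card}\{\ell:\ S(X^\ell)>a_i\},\qquad M_i=\hat p_i/p_i .
\]
Thus $\hat p_i$ is the usual AMS estimator for the threshold $a_i$, and $M_0=1$. Fewer than $k$ scores are at most $a_i$, so at level $a_i$
\begin{equation}\label{eq:omega}
M_i\,p_i/n\le\omega\le2M_i\,p_i/n .
\end{equation}
Finally, let $\tau_\epsilon=\inf\{i\le N:\ |M_i-1|>\epsilon\}$, with $\inf\emptyset=\infty$, and let $\tau=\tau_{1/4}$.

\subsection{Properties of the AMS algorithm}

\subsubsection*{Level by level description}

We reveal a run by increasing levels, as in \cite{BGGLR,CDGR}. At level $z$, each replica is known up to its time $T_z$. It is \emph{living} if its score exceeds $z$, and \emph{dead} otherwise. A \emph{move step} raises $z$ to the next score or to the next threshold $a_i$, whichever comes first. A \emph{selection step}, that is, an iteration, occurs when $k$ replicas are dead. The steps between $a_{i-1}$ and $a_i$ form \emph{block $i$}, and $\G_i$ denotes the information revealed at the end of this block.

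Given the past, the replicas are independent with laws $\pi_z(X^\ell,\cdot)$. This follows by induction on the steps. It is preserved by selection, by construction. For a move step, condition on the trajectory of a given replica, with score $t$. Whether it dies first is decided by the other trajectories up to their times $T_t$, so the strong Markov property applies to each of them separately. The same argument works if the step ends at a threshold, and ties have probability zero.

Consequently, for bounded functions $F_\ell$ which may depend on the past,
\begin{equation}\label{eq:product}
\prod_\ell\pi_zF_\ell(X^\ell)\quad\text{is preserved in conditional mean by a move step.}
\end{equation}

\subsubsection*{Weighted algorithms}

We need a more general selection rule. In a \emph{weighted algorithm}, each replica has a weight $W^\ell$, initially $1/n$. At an iteration, the $k$ parents are drawn independently with probabilities $(\beta_\ell)$ on the survivors, which may depend on the past. The weight of survivor $\ell$ is divided by $1+k\beta_\ell$, and its children inherit the new weight. AMS is the case $\beta_\ell=1/(n-k)$, for which $W^\ell=\omega$.

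We only consider rules which differ from AMS in a bounded number of iterations. Their laws are absolutely continuous with respect to that of AMS, so they stop almost surely. The definitions of $\omega$, $M_i$ and $\tau_\epsilon$ are unchanged.

For a test function $G$ of order $i$, let $\hg_i(G)=\sum_\ell W^\ell G(X^\ell)$, evaluated at level $a_i$. During block $i$, the bounded quantity $\sum_\ell W^\ell\pi_zG(X^\ell)$ is preserved in conditional mean by both kinds of steps. This gives the usual unbiasedness property
\begin{equation}\label{eq:unbiased}
\E[\hg_i(G)\mid\G_{i-1}]=\hg_{i-1}(\E_{i-1}G).
\end{equation}
In particular, relations between test functions which hold $\PP$-almost surely also hold almost surely along the replicas.

\section{The Large Deviations estimates for the AMS algorithm}\label{sect:results}

For $1\le j\le N$, let $\Q_j=\PP(\,\cdot\mid S>a_j)$ be the law of the reactive trajectories. We write $\Q_j[\,\cdot\,]$ for its expectation. The normalized committor is
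\[
h_i^j=\frac{p_i}{p_j}\,\PP(S>a_j\mid\F_i),\qquad 0\le i\le j .
\]
On $\F_i$, the density of $\Q_j$ with respect to $\PP$ is $h_i^j/p_i$. Under $\Q_j$ we have $h_0^j=h_j^j=1$.

\begin{defi}
The resistance is $R_j=\sum_{i=1}^jh_i^j$. For $1\le i\le j$, let $\mu_i^j$ be the smallest conditional median of $\sum_{l=i}^jh_l^j$ given $\F_i$ under $\Q_j$, with $\mu^j_i=0$ where $h^j_i=0$. We set
\begin{gather*}
\rho_j=\max_{1\le i\le j}\mu_i^j,\qquad \eta(r)=\max_{j}\Q_j(\rho_j>r),\qquad \Phi_n=\max_j\Q_j\bigl[e^{-n/\rho_j}\bigr],\\
V=\max_j\Q_j[R_j],\qquad B=\max_{1\le i\le j\le N}\ \esssup\ \Q_j\Bigl[\sum_{l=i}^jh_l^j\Bigm|\F_i\Bigr].
\end{gather*}
\end{defi}

These quantities depend only on the model. The Cauchy--Schwarz inequality gives $\Q_j[h_i^j]\ge1$, and $h_i^j\le p_i/p_j$. Hence
\[
N\le V\le B\le1/p .
\]
The variable $\rho_j$ is close to simpler ones: $\rho_j\ge\max_ih_i^j\ge R_j/N$, and $\Q_j(\rho_j>r)\le2\Q_j(R_j>r)$ by \eqref{eq:sigma} below.

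We measure the error by
\[
\Err(\epsilon)=\max_{1\le j\le N}\E\bigl[\,|M_j-1|\,;\,|M_j-1|>\epsilon\,\bigr].
\]
This quantity also records the rare and very large outputs which compensate an apparent bias. Since $0\le M_j\le1/p$, it is related to the probability of a deviation by
\begin{equation}\label{eq:errprob}
p\,\Err(\epsilon)\le\PP(\tau_\epsilon\le N)\le N\Err(\epsilon)/\epsilon .
\end{equation}

\begin{theo}\label{th:main}
There are universal constants $c,C>0$ with the following property. Under Assumption~\ref{ass}, for all $n\ge2$, $k\le\min(\sqrt n,n/2)$, $\epsilon\in(0,1/4]$ and $r>0$,
\begin{equation}\label{eq:main}
\frac cN\,\eta(r)\,e^{-Cn/r}\ \le\ \Err(\epsilon)\ \le\ \frac{CN}\epsilon\Bigl(\eta(r)+e^{-c\epsilon^2n/r}\Bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:laplace}
\frac cN\,\Phi_n^{\,C}\ \le\ \Err(\epsilon)\ \le\ \frac{CN}\epsilon\,\Phi_n^{\,c\epsilon^2}.
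\end{equation}
The upper bounds hold for all $k\le n/2$.
\end{theo}

For a fixed model and large $n$, the two sides can be matched in $\epsilon$ as well.

\begin{theo}\label{th:rate}
Fix a model, and let $k=k(n)\le\sqrt n$, with Assumption~\ref{ass} satisfied. Denote by $\underline I(\epsilon)$ and $\overline I(\epsilon)$ the lower and upper limits, as $n\to\infty$, of
\[
-\frac1n\log\PP\Bigl(\max_{1\le j\le N}|M_j-1|>\epsilon\Bigr).
\]
There are universal constants $c,C>0$ such that, for every $\epsilon\in(0,1/4]$,
\[
\frac{c\,\epsilon^2}{V+B\epsilon}\ \le\ \underline I(\epsilon)\ \le\ \overline I(\epsilon)\ \le\ \frac{C\epsilon^2}{V+B\epsilon}.
\]
\end{theo}

The rate is therefore of quadratic order up to $\epsilon\approx V/B$, and of linear order beyond.

To describe the apparent bias, we call \emph{channel} any set $\mathcal C\in\F_j$ contained in $\{S>a_j\}$. Its contribution to $M_j$ is $M_j(\mathcal C)=\hg_j(\one_{\mathcal C})/p_j$, which has mean $\Q_j(\mathcal C)$.

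\begin{theo}\label{th:bias}
Under Assumption~\ref{ass}, let $k\le n/2$, $1\le i\le j\le N$ and $r>0$.
\begin{enumerate}[(i)]
\item If $R_j\le r$ on $\mathcal C$, then $\E|M_j(\mathcal C)-\Q_j(\mathcal C)|\le C(Nr/n)^{1/3}$.
\item Suppose that $h_1^j+\dots+h_i^j\ge r$ on $\mathcal C$, and let $\lambda\in(0,1]$. Let $\overline Y$ be the average of $M_j(\mathcal C)\one_{\{M_1,\dots,M_i\ge\lambda\}}$ over $\nu$ independent runs. Then
\[
\E\min(1,\overline Y)\le8\Bigl(\frac{n\nu}{\lambda r}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{theo}

For $r\ge n$, part (ii) with $i=j=N$, $\nu=1$ and $\lambda=(n/r)^{1/3}$ gives
\[
\E\min_{0\le i\le N}M_i\le\Q_N(R_N<r)+9(n/r)^{1/3}.
\]
So if a fixed fraction of the reactive trajectories has resistance much larger than $n$, the run underestimates some $p_i$ with a probability bounded away from zero.

\section{Strategy of the proof}\label{sect:strategy}

We fix $j$, and write $\Q$, $h_i$, $\mu_i$, $R$, $\rho$ without this index. The proofs rest on three propositions and a lemma, which are proved in Section~\ref{sect:tech}.

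The first proposition is a concentration inequality, valid as long as the weights are not too large.

\begin{propo}\label{propo:conc}
Let $g\ge0$ be a test function of order $j$, and let $g_i=\E_ig$. Assume that
\begin{equation}\label{eq:admissible}
\sum_{l=i}^jp_l\,\E_i[g_l^2]\le r g_i,\qquad1\le i\le j,
\end{equation}
and set $v_0=\sum_{l=1}^jp_l\E[g_l^2]\le rg_0$. Consider a weighted algorithm and a $(\G_i)$-stopping time $\tau'$ such that, on $\{\tau'>i\}$, the living replicas at level $a_i$ have weights at most $\Lambda p_i/n$. Then $U=\hg_{\tau'\wedge j}(g_{\tau'\wedge j})$ has mean $g_0$, and
\begin{equation}\label{eq:mgf}
\E e^{\theta(U-g_0)}\le e^{32\Lambda v_0\theta^2/n}\qquad\text{for }|\theta|\le n/(32\Lambda r).
\end{equation}
In particular ${\rm Var}(U)\le64\Lambda v_0/n$, and for $x>0$
\begin{equation}\label{eq:bernstein}
\PP(|U-g_0|>x)\le2\exp\Bigl(-\frac{nx^2}{128\Lambda(v_0+rx)}\Bigr).
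\end{equation}
\end{propo}

By \eqref{eq:omega}, for AMS and $\epsilon\le 1/4$ we may take $\tau'=\tau_\epsilon$ and $\Lambda=3$. The function $g=\one_{S>a_j}/p_j$ satisfies \eqref{eq:admissible} with $r=B$, and then $v_0=\Q[R]$. Truncated functions are handled by the following lemma.

\begin{lemme}\label{lem:carleson}
Let $f$ be a test function of order $j$ with values in $[0,1]$. If $f$ vanishes on $\{\rho>r\}$, or if it vanishes on $\{R>r\}$, then $g=f/p_j$ satisfies \eqref{eq:admissible} with $8r$ in place of $r$. Moreover, $\eta(B/3)>0$.
\end{lemme}

The second proposition goes in the opposite direction. If the weights are not too small, trajectories of high resistance can only contribute through rare and large families.

\begin{propo}\label{propo:loss}
Let $w_0>0$ be a constant. For $1\le i\le j$, let $w_i$ be an $\F_{i-1}$-measurable function with $0<w_i\le w_{i-1}/2$. For a weighted algorithm, let $H$ be the event that $W^\ell\ge w_i(X^\ell)$ for all living replicas throughout block $i$, for every $i\le j$.
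\begin{enumerate}[(i)]
\item Let $\sigma$ be an $(\F_i)$-stopping time with values in $\{1,\dots,j,\infty\}$. Let $f$ be a test function of order $j$ with values in $[0,1]$, which vanishes on $\{\sigma=\infty\}$. Set $Y=\hg_j(f)/p_j$ and $\Sigma=\sum_{i=\sigma}^jw_ih_i/p_i$. Then for all $\theta,t>0$,
\[
-\log\E e^{-\theta Y\one_H}\le\theta(1+\theta w_0)\Bigl(\Q[f;\Sigma<t]+\frac{2\,\Q(\sigma\le j)}{\sqrt{\theta t}}\Bigr).
\]
\item For AMS, with $w_i=p_i/(2n)$ and $0<\theta\le n/(5B)$,
\[
-\log\E e^{-\theta M_j\one_H}\le\theta-\frac{\theta^2\,\Q[R]}{25n}.
\]
\end{enumerate}
\end{propo}

For AMS with $w_i=p_i/(2n)$, the event $H$ contains $\{\tau>j\}$. This follows from \eqref{eq:omega}, since $\omega$ decreases along the run.

The third proposition amplifies a family. For $r>0$, let $\sigma=\inf\{1\le i\le j:\ \mu_i>r\}$. By definition of the median,
\begin{equation}\label{eq:sigma}
m:=\Q(\sigma\le j)=\Q(\rho>r),\qquad \Q(\mathcal C_r)\ge\frac m2,\qquad\text{where }\ \mathcal C_r=\Bigl\{S>a_j,\ \sum_{l=\sigma}^jh_l>r\Bigr\}.
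\end{equation}
Empty sums are zero. For $D>0$, define the non-decreasing predictable sequences
\[
x_i=\min\Bigl(1,\Bigl(\frac3r\sum_{l=\sigma}^{i-1}h_l-1\Bigr)_+\Bigr),\qquad\psi_i=(1+Dx_i)^2,\qquad 0\le i\le j.
\]
The factor $\psi_i$ is the amplification that we want to reach at level $a_i$. It stays equal to $1$ until the resistance accumulated from $\sigma$ exceeds $r/3$. Since $h_j=1$ under $\Q$, for $r\ge3$ we have
\begin{equation}\label{eq:ramp}
\psi_j=(1+D)^2\quad\text{and}\quad\sum_{i=\sigma}^j\frac{h_i}{\psi_i}>\frac r3\qquad\text{on }\mathcal C_r .
\end{equation}

\begin{propo}\label{propo:tilt}
Let $r\ge3$, $n\ge1024$, $k\le\sqrt n$, $D\le\sqrt n/32$ and $0<b\le n/32$. Set $C_0=2^{14}$ and $\kappa=\exp\sqrt{Nb/n}$. There exist a weighted algorithm, with law $\tP$, and an event $\mathcal A$, with the following properties.
\begin{enumerate}[(i)]
\item The relative entropy with respect to the law of AMS and the probability of $\mathcal A$ satisfy
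\[
\Ent(\tP\mid\PP)\le\frac{C_0\,nmD^2}r,\qquad\tP(\mathcal A)\le\frac{C_0\,nmD^2}{rb}.
\]
\item Throughout each block $i\le j$, the living replicas satisfy $\omega/\psi_i(X^\ell)\le W^\ell\le\kappa\omega$.
\item On $\{\tau>j\}\setminus\mathcal A$, the living replicas at level $a_j$ satisfy $W^\ell\le\kappa\omega/\psi_j(X^\ell)$.
\end{enumerate}
\end{propo}

We return from $\tP$ to $\PP$ with the classical inequality
\begin{equation}\label{eq:entropy}
\PP(E)\ge\tP(E)\exp\Bigl(-1-\frac{\Ent(\tP\mid\PP)}{\tP(E)}\Bigr).
\end{equation}
It holds because the relative entropy is at least $\tP(E)\log(\tP(E)/\PP(E))-\tP(E)$.

\section{Proof of the main results}\label{sect:proof}

\subsection{The upper bound in Theorem \ref{th:main}}

Since $\Err(\epsilon)\le2$, we may assume that $r\le n$. Fix $j$, and let $f=\one_{\{S>a_j,\,\rho\le r\}}$. By Lemma~\ref{lem:carleson}, Proposition~\ref{propo:conc} applies to $g=f/p_j$ and $\tau'=\tau_\epsilon$.

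The remainder $Y'=M_j-\hg_j(g)$ is non-negative, with mean $1-g_0\le\eta(r)$. On $\{\tau_\epsilon=j\}$ we have $\epsilon<|U-g_0|+Y'+\eta(r)$. We use \eqref{eq:bernstein} and Markov's inequality, and sum over $j$, to obtain
\[
\PP(\tau_\epsilon\le N)\le N\Bigl(2e^{-c\epsilon^2n/r}+\frac{4\eta(r)}\epsilon\Bigr).
\]
By optional stopping, $\E[\hg_j(g);\tau_\epsilon\le j]=\E[U;\tau_\epsilon\le j]$. Therefore
\[
\E\bigl[|M_j-1|;|M_j-1|>\epsilon\bigr]\le\E[1+M_j;\tau_\epsilon\le j]\le3\PP(\tau_\epsilon\le N)+\eta(r)+\E(U-2)_+ .
\]
Integrating \eqref{eq:bernstein} over $x\ge1$ gives $\E(U-2)_+\le Ce^{-cn/r}$. This proves the upper bound in \eqref{eq:main}.

\subsection{The lower bound in Theorem \ref{th:main}}

The function $\Err$ is non-increasing, so it suffices to treat $\Err=\Err(1/4)$. Recall that $\PP(\tau\le N)\le4N\Err$. With the notation \eqref{eq:sigma}, we have to show that for all $j$ and $r$,
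\begin{equation}\label{eq:goal}
N\Err\ge c\,m\,e^{-Cn/r}.
\end{equation}
We may assume that $m>0$. We fix the constants
\[
K=10^5,\qquad L=10^6C_0K,\qquad A=32L,
\]
and first prove \eqref{eq:goal} in three cases.

\subsubsection*{Case 1: $r\le AN$}

It is enough to prove that $\PP(\tau\le N)\ge ce^{-Cn/N}$. Suppose first that $N<2^{13}$. With probability $p^n\ge e^{-Cn/N}$, all the initial scores exceed $a$, and then $M_N=1/p\ge2$.

Suppose now that $N\ge2^{13}$, and consider the last threshold. We have $\Q_N(h_i^N<1/16)\le1/16$ for every $i$. If $R_N<N/32$, more than half of the $h^N_i$ are below $1/16$. Hence $\Q_N(R_N<N/32)\le1/8$.

We apply Proposition~\ref{propo:loss}(i) with $f=\one_{S>a}$, the constant stopping time $1$, and
\[
w_i=\frac{p_i}{2n},\qquad t=\frac N{64n},\qquad\theta=\max\Bigl(1,\frac{2^{14}n}N\Bigr).
\]
Then $\theta w_0\le1$ and $\theta t\ge256$, so that
\[
e^{-\theta/2}\le\E e^{-\theta M_N\one_H}\le\PP(\tau\le N)+e^{-3\theta/4}.
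\]
Since $\theta\ge1$, we get $\PP(\tau\le N)\ge ce^{-\theta/2}$, as required.

\subsubsection*{Case 2: $r\ge2^{11}n$}

Let $Y=M_j(\mathcal C_r)$, which has mean at least $m/2$. Proposition~\ref{propo:loss}(i), with $w_i=p_i/(2n)$, $t=r/(2n)$ and $\theta=1$, gives
\[
\E[1-e^{-Y\one_H}]\le4m\sqrt{2n/r}\le m/8 .
\]
On $\{\tau>j\}$ we have $Y\le5/4$, and thus $1-e^{-Y}\ge Y/2$. It follows that $\E[Y;\tau>j]\le m/4$, and
\[
\frac m4\le\E[M_j;\tau\le j]\le\frac54\,\PP(\tau\le j)+\Err\le6N\Err .
\]

\subsubsection*{Case 3: $AN\le r\le2^{11}n$ and $\Q(\rho>2r)\le m/4$}

Let $f$ be the indicator function of $\mathcal C_r\cap\{\rho\le2r\}$, so that $m/4\le\Q[f]\le m$. Set
\[
q=\max(m,r/n),\qquad D^2=K/q,\qquad b=Ln/r .
\]
Informally, $q$ is the contribution of these trajectories in the runs which find them, and we amplify it to order one.

Since $AN\le r\le 2^{11}n$, the hypotheses of Proposition~\ref{propo:tilt} hold, and $\kappa\le2$. We work under the resulting law $\tP$, with $Y=\hg_j(f)/p_j$ and $\Gamma=\{\tau>j\}\setminus\mathcal A$. We claim that
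\begin{equation}\label{eq:claim}
\tE[Y;\Gamma]\le m/8 .
\end{equation}
By Proposition~\ref{propo:tilt}(iii) and \eqref{eq:ramp}, on $\Gamma$ we have $Y\le2M_j/D^2\le3q/K$. This proves \eqref{eq:claim} if $q=m$.

If $q=r/n$, we apply Proposition~\ref{propo:loss}(i) with
\[
w_i=\frac{p_i}{2n\psi_i},\qquad t=\frac q6,\qquad\theta=\frac K{3q}.
\]
Here $\theta w_0\le1$, and $\Sigma>t$ on $\mathcal C_r$ by \eqref{eq:ramp}. Also $\Gamma\subset H$, by Proposition~\ref{propo:tilt}(ii). Since $\theta Y\le1$ on $\Gamma$,
\[
\tE[Y;\Gamma]\le\frac2\theta\,\tE[1-e^{-\theta Y\one_H}]\le8m\sqrt{18/K}\le\frac m8 .
\]
This proves \eqref{eq:claim}.

Next we apply Proposition~\ref{propo:conc} under $\tP$, with $g=f/p_j$, $\tau'=\tau$ and $\Lambda=5$. By Lemma~\ref{lem:carleson}, condition \eqref{eq:admissible} holds with $16r$. Therefore
\[
\tE[U]\ge m/4,\qquad\tE[U^2]\le m^2+5120\,mr/n\le5121\,mq .
\]
As $U=Y$ on $\Gamma$, \eqref{eq:claim} gives $\tE[U;\Gamma^c]\ge m/8$. By the Cauchy--Schwarz inequality, $\tP(\Gamma^c)\ge2\cdot10^{-6}m/q$. On the other hand, $\tP(\mathcal A)\le C_0Km/(Lq)=10^{-6}m/q$. Hence
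\[
\tP(\tau\le j)\ge10^{-6}\,\frac mq,\qquad\text{while}\qquad\Ent(\tP\mid\PP)\le C_0K\,\frac mq\,\frac nr .
\]
The factor $m/q$ cancels in the exponent of \eqref{eq:entropy}. Since $q\le2^{11}$, we obtain $\PP(\tau\le j)\ge cme^{-Cn/r}$, which proves \eqref{eq:goal}.

\subsubsection*{Conclusion}

Let $r\ge AN$ be arbitrary. Let $s\ge0$ be the first integer such that $r'=2^sr$ satisfies
\[
r'\ge2^{11}n\qquad\text{or}\qquad\Q(\rho>2r')\le\Q(\rho>r')/4 .
\]
Then $\Q(\rho>r')\ge4^{-s}m$ and $2^s\le\max(1,2^{12}n/r)$, so that $4^{-s}\ge e^{-Cn/r}$. Case 2 or Case 3 applies to $r'$, and yields \eqref{eq:goal} for $r$. This completes the proof of \eqref{eq:main}.

To deduce \eqref{eq:laplace}, note that
\[
\eta(r)e^{-n/r}\le\Phi_n\le\eta(r)+e^{-n/r}.
\]
For the lower bound, choose $r$ with $e^{-n/r}=\Phi_n/2$, so that $\eta(r)\ge\Phi_n/2$. For the upper bound, choose $r$ with $e^{-n/r}=\Phi_n^{1/2}$, so that $\eta(r)\le\Phi_n^{1/2}$. \qed

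\subsection{Proof of Theorem \ref{th:rate}}

Inequality \eqref{eq:bernstein}, with $g=\one_{S>a_j}/p_j$ and $\tau'=\tau_\epsilon$, bounds $\PP(\tau_\epsilon=j)$. Summing over $j$ gives, for every $n$,
\begin{equation}\label{eq:upperLD}
\PP(\tau_\epsilon\le N)\le2N\exp\Bigl(-\frac{n\epsilon^2}{384(V+B\epsilon)}\Bigr).
\end{equation}
This is the bound on $\underline I$. To bound $\overline I$, set $c_0=10^{-6}$ and $A'=600C_0$.

\subsubsection*{The quadratic regime: $\epsilon\le c_0V/B$}

Choose $j$ with $\Q_j[R_j]=V$, and let $\theta=50\epsilon n/V\le n/(20000B)$. By \eqref{eq:upperLD} for deviations of size $1/4$, we have $e^\theta\PP(\tau\le N)\to0$. Proposition~\ref{propo:loss}(ii) then gives
\[
\E[e^{-\theta(M_j-1)};\tau>j]\ge e^{2\epsilon\theta}-o(1).
\]
The event $\{M_j\ge1-\epsilon\}$ contributes at most $e^{\epsilon\theta}$. So for large $n$,
\[
\E[e^{-\theta(M_j-1)};\ \tau>j,\ M_j<1-\epsilon]\ge1 .
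\]
We apply the Cauchy--Schwarz inequality, and \eqref{eq:mgf} at $-2\theta$ with $\tau'=\tau$. This yields $\PP(M_j<1-\epsilon)\ge e^{-384V\theta^2/n}$. Hence $\overline I(\epsilon)\le C\epsilon^2/V$.

\subsubsection*{The linear regime: $A'N/B\le\epsilon\le1/4$}

Let $r=B/3$. By Lemma~\ref{lem:carleson}, we can choose $j$ such that $m>0$. For large $n$, Proposition~\ref{propo:tilt} applies with $D^2=20\epsilon/m$ and $b=100C_0\epsilon n/r$. It gives
\[
\kappa\le e^\epsilon,\qquad\tP(\mathcal A)\le1/5,\qquad\Ent(\tP\mid\PP)\le60C_0\,\epsilon n/B .
\]
Let $g=\psi_j\one_{S>a_j}/p_j$. By \eqref{eq:sigma} and \eqref{eq:ramp}, $g_0\ge1+mD^2/2=1+10\epsilon$. This function does not depend on $n$, and satisfies \eqref{eq:admissible} with the constant $\|g\|_\infty$. Proposition~\ref{propo:conc}, with $\tau'=\tau$ and $\Lambda=5$, shows that $\tP(U\ge1+9\epsilon)\to1$.

On $\{\tau>j\}\setminus\mathcal A$ we have $M_j\ge e^{-\epsilon}U$, by Proposition~\ref{propo:tilt}(iii). Moreover $e^{-\epsilon}(1+9\epsilon)>1+\epsilon$. Thus $\tP(\tau_\epsilon\le j)\ge1/2$ for large $n$, and \eqref{eq:entropy} gives $\overline I(\epsilon)\le C\epsilon/B$.

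\subsubsection*{Conclusion}

The function $\overline I$ is non-decreasing. Theorem~\ref{th:main} with $r=B/3$, together with \eqref{eq:errprob}, gives $\overline I(1/4)\le C/B$.

Let $\epsilon>c_0V/B$, and set $\epsilon'=\max(\epsilon,A'N/B)$. Since $N\le V$, we have $\epsilon'\le C\epsilon$. If $\epsilon'\le1/4$, then $\overline I(\epsilon)\le\overline I(\epsilon')\le C\epsilon'/B$. Otherwise, $\overline I(\epsilon)\le C/B\le4C\epsilon'/B$. In both cases $\overline I(\epsilon)\le C\epsilon/B$. Together with the quadratic regime, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:bias}}

(i) We may assume that $n\ge Nr$. Let $\Lambda_0=N(n/(Nr))^{1/3}$, and let $\tau'$ be the first $l$ with $M_l>\Lambda_0$. By Markov's inequality, $\PP(\tau'\le j)\le N/\Lambda_0$. We apply Lemma~\ref{lem:carleson} and Proposition~\ref{propo:conc} to $g=\one_{\mathcal C}/p_j$, with $\Lambda=2\Lambda_0$. This gives
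\[
\E\bigl(\Q(\mathcal C)-M_j(\mathcal C)\bigr)_+\le N/\Lambda_0+C(\Lambda_0r/n)^{1/2}\le C(Nr/n)^{1/3}.
\]
By unbiasedness, the mean absolute error is twice the left-hand side.

(ii) We apply Proposition~\ref{propo:loss}(i) with $f=\one_{\mathcal C}$, $\sigma=1$, $t=\lambda r/n$ and $\theta=1/\nu$. We take $w_l=\lambda p_l/n$ for $l\le i$, and $w_l=\delta\lambda p_l/n$ for $l>i$. Since the algorithm stops, as $\delta\downarrow0$ the event $H$ increases to an event which contains $\{M_1,\dots,M_i\ge\lambda\}$. By independence of the runs,
\[
-\log\E e^{-\overline Y}\le4\bigl(n\nu/(\lambda r)\bigr)^{1/2}.
\]
We conclude with $\min(1,y)\le2(1-e^{-y})$. \qed

\section{Comparison with other algorithms and other criteria}\label{sect:comp}

In this section, $\asymp$ means equality up to universal factors.

\subsection{The idealized algorithm and crude Monte-Carlo}

In the idealized setting, $h_i^j=1$ under $\Q_j$, so that $V=B=N$. Theorem~\ref{th:rate} gives a rate $\asymp\epsilon^2/\log(1/p)$, in agreement with the exact rate function of \cite{B}. In general $N\le V\le B\le1/p$. Up to universal factors, the rate of AMS therefore always lies between the crude Monte-Carlo rate $\epsilon^2p$ and the idealized rate.

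Let $h^*=\max_{i,j}\esssup h_i^j$, so that $h^*\le B\le Nh^*$. Consider a family of models with $p\to0$, and fix $\epsilon$. The rate is $p^{o(1)}$ if and only if
\[
\PP(S>a_j\mid\F_i)\le p^{-o(1)}\,p_j/p_i\qquad\text{almost surely, uniformly in }i\le j .
\]
This pointwise condition is analogous to the subsolution property which Dean and Dupuis \cite{DD} use to design non-adaptive splitting schemes.

\subsection{The asymptotic variance}

Let $k=1$, and define $p_z$ and $h_z$ for all levels $z\in[0,a]$ as above, with target $a$. Under the assumptions of \cite{CDGR}, Corollary 2.8 there gives the asymptotic variance of $M_N$, which can be written
\[
\int_0^a\bigl(2\Q_N[h_z]-1\bigr)\,d(-\log p_z).
\]
Since $\Q_N[h_z]\ge1$ and $\Q_N[h_z]/p_z$ is non-decreasing, this is $\asymp\Q_N[R_N]$. So $V$ is the order of the largest asymptotic variance. We now show that $B$ can be much larger than $V$.

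Let $X_t=(t,e)$, where the channel $e\in\{1,2\}$ is drawn at time $0$, and let $\xi(t,e)=t$ and $a=N$. Given a $1$-Lipschitz function $y$, choose the initial law and the killing rates so that
\[
\PP(S>z,\ \text{channel }e)=2^{-z}s_e(z),\qquad s_1+s_2=1,\qquad s_2/s_1=2^{y}.
\]
This is possible because both functions $2^{-z}s_e(z)$ decrease. Then $p=2^{-N}$ and $a_i=i$. Channel $e$ has probability $s_e(j)$ under $\Q_j$, and on this channel
\[
h_i^j=\frac{s_e(j)}{s_e(i)}\quad(i\ge1),\qquad\rho_j=R_j=\sum_{i=1}^j\frac{s_e(j)}{s_e(i)} .
\]

Take $y(z)=z-2N$. Then $R_j\asymp j$ on channel $1$. On channel $2$, which has probability $\asymp2^{j-2N}$ under $\Q_j$, we have $R_j\asymp2^j$. Hence
\[
V\asymp\log(1/p),\qquad B\asymp1/p .
\]
The variance has the same order as in the idealized setting. At fixed $\epsilon$, however, the rate has the same order as for crude Monte-Carlo.

Theorem~\ref{th:main} also describes the intermediate sample sizes. We use $r=CN$ in the upper bound and $r=c/p$ in the lower bound. This gives
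\[
cp/N\le\Err(1/4)\le CNp\qquad\text{for }CN^2\le n\le1/p .
\]
Up to logarithmic factors, the error does not improve over this whole range.

\subsection{The error at a single threshold}\label{sect:single}

In the same family of models, let $k=1$, and let $N\to\infty$ along multiples of $16$. Let $y$ start at $y(0)=-N/8$, increase with slope $1$ until $i_0=3N/8$, and then decrease with slope $-1$. Thus $y(i_0)=N/4$ and $y(N)=-3N/8$. Channel $2$ is rare at first, dominant at level $i_0$, and negligible at the end. We claim that, in probability,
\[
\frac{\hat p_N}p\longrightarrow\begin{cases}1&\text{if }n=2^{N/16},\\0&\text{if }n=2^{3N/16},\\1&\text{if }n=2^{N/2}.\end{cases}
\]

In the first case, with probability tending to $1$, no replica starts in channel $2$. The run is then the idealized algorithm for $p'=p\,s_1(N)/s_1(0)\sim p$. Its number of iterations is Poisson with mean $n\log(1/p')$, see \cite{GHM}. Its relative variance is therefore $(p')^{-1/n}-1$, which tends to $0$.

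In the second case, $R_j\le2N2^{N/8}$ for all $j\le i_0$. Theorem~\ref{th:bias}(i) and a union bound show that $M_1,\dots,M_{i_0}\ge1/2$ with probability tending to $1$. On channel $1$ we have $h_{i_0}^N\ge2^{N/4-1}$, so its contribution to $M_N$ tends to $0$ by Theorem~\ref{th:bias}(ii). The contribution of channel $2$ has mean $s_2(N)\to0$.

In the third case, $R_N\le2N2^{N/4}$, and Theorem~\ref{th:bias}(i) applies directly.

The second system is large enough to discover the misleading channel, but too small to keep the relevant one alive. Consequently, no quantity which is monotone in $n$ can characterize accuracy at the last threshold alone.

\section{Proof of the technical estimates}\label{sect:tech}

We start with two bounds on Laplace transforms over one block. Neither requires any control of the number of iterations in the block.

\begin{lemme}\label{lem:block}
Consider a weighted algorithm and a test function $G$ of order $i\ge1$.
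\begin{enumerate}[(i)]
\item Let $\bar w$ be a constant with $\bar w|G|\le1/2$. If the living replicas at level $a_{i-1}$ have weights at most $\bar w$, then
\[
\E[e^{\hg_i(G)}\mid\G_{i-1}]\le\exp\hg_{i-1}\bigl(\E_{i-1}[G+2\bar wG^2]\bigr).
\]
\item Let $G\ge0$, and let $w>0$ be bounded and $\F_{i-1}$-measurable. Let $H_i$ be the event that $W^\ell\ge w(X^\ell)$ for all living replicas throughout block $i$. Then
\[
\E[e^{-\hg_i(G)\one_{H_i}}\mid\G_{i-1}]\ge e^{-\hg_{i-1}(G')},\qquad G'=-w^{-1}\log\E_{i-1}e^{-wG}.
\]
\end{enumerate}
\end{lemme}

\begin{proof}
(i) Let $F(x)=1/(1-x)$. We show that $\Pi=\prod_\ell\pi_z[F(W^\ell G)](X^\ell)$ is a supermartingale during the block. Dead replicas contribute the factor $1$. Weights never increase, so $\Pi$ is positive and bounded. Move steps preserve its mean, by \eqref{eq:product}.

At a selection step, put $b_\ell=k\beta_\ell$ and $y_\ell=\pi_z[F(W^\ell G/(1+b_\ell))](X^\ell)$ for each survivor. The conditional mean of the new value of $\Pi$ is
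\[
\Bigl(\prod_\ell y_\ell\Bigr)\Bigl(\sum_\ell\beta_\ell y_\ell\Bigr)^k\le\prod_\ell y_\ell\,e^{b_\ell(y_\ell-1)}.
\]
For $b\ge0$, the map $y\mapsto ye^{b(y-1)}$ is convex on $[0,\infty)$. By Jensen's inequality, it suffices to check that
\[
F(x)\,e^{b(F(x)-1)}\le F((1+b)x)\qquad\text{when }(1+b)|x|\le1/2 .
\]
With $s=bx/(1-x)<1$, this is the inequality $e^s\le1/(1-s)$.

The claim follows by optional stopping, since $e^x\le F(x)\le1+x+2x^2$ for $|x|\le1/2$.

(ii) The value $w(X^\ell)$ is known at the start of the block and is inherited by children. Let $G_z=-w^{-1}\log\pi_ze^{-wG}$, and
\[
\Pi=\exp\Bigl(-\sum_\ell W^\ell G_z(X^\ell)\Bigr)\le1 .
\]
A selection step preserves the mean of the exponent. By Jensen's inequality, it does not decrease the mean of $\Pi$.

Consider a move step before which $e_\ell=W^\ell/w(X^\ell)\ge1$ for all living replicas. Let $L_\ell$ be the ratio of the new to the old value of $\pi_ze^{-wG}(X^\ell)$. The step multiplies $\Pi$ by $\prod_\ell L_\ell^{e_\ell}$. By \eqref{eq:product}, $\prod_\ell L_\ell$ is the density of a probability, with expectation $\E'$, and $\E'[1/L_\ell]=1$. Hence $\E'\log L_\ell\ge0$, and
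\[
\E\prod_\ell L_\ell^{e_\ell}=\E'\exp\Bigl(\sum_\ell(e_\ell-1)\log L_\ell\Bigr)\ge1 .
\]
So $\Pi$, stopped when the condition on the weights first fails, is a bounded submartingale. Its terminal value is at most $e^{-\hg_i(G)\one_{H_i}}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propo:conc}]
The mean of $U$ is given by \eqref{eq:unbiased}. For $0\le i\le j$, let
\[
v_i=\sum_{l=i+1}^jp_l\E_i[g_l^2]\le rg_i,\qquad G_i=\theta g_i+32\Lambda\theta^2v_i/n .
\]
The condition on $\theta$ gives $|G_i|\le2|\theta|g_i$.

On $\{\tau'\ge i\}$, the weights at level $a_{i-1}$ are at most $\bar w=4\Lambda p_i/n$, by \eqref{eq:ratio}. Condition \eqref{eq:admissible} implies $p_ig_i\le r$, so $\bar w|G_i|\le1/4$. Moreover,
\[
\E_{i-1}[G_i+2\bar wG_i^2]\le\theta g_{i-1}+\frac{32\Lambda\theta^2}n\,\E_{i-1}[v_i+p_ig_i^2]=G_{i-1}.
\]
By Lemma~\ref{lem:block}(i), $\exp\hg_{i\wedge\tau'}(G_{i\wedge\tau'})$ is a supermartingale. Since $v_i\ge0$, this proves \eqref{eq:mgf}.

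The variance bound follows by letting $\theta\to0$. The tail bound follows from Markov's inequality with $|\theta|=nx/(64\Lambda(v_0+rx))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:carleson}]
Let $f_l=\Q[f\mid\F_l]$, so that $g_l=h_lf_l/p_l$. After a change of measure, we must prove that
\begin{equation}\label{eq:carleson}
\Q\Bigl[\sum_{l=i}^jh_lf_l^2\Bigm|\F_i\Bigr]\le8rf_i .
\end{equation}
If $f$ vanishes on $\{R>r\}$, the left-hand side is at most $\Q[fR\mid\F_i]\le rf_i$.

For the other case, let $\tilde h_l=h_l\one_{\mu_l\le r}$ and $B_i=\Q[\sum_{l\ge i}\tilde h_l\mid\F_i]$. We prove that $B_i\le2r$ by backward induction, starting from $B_{j+1}=0$. On $\{\mu_i>r\}$, we have $B_i=\Q[B_{i+1}\mid\F_i]\le2r$. On $\{\mu_i\le r\}$, let $l^*$ be the first $l$ with $h_i+\dots+h_l>r$. Then $l^*>i$, because $h_i\le\mu_i$, and $\Q(l^*\le j\mid\F_i)\le1/2$. Hence
\[
B_i\le r+\Q[B_{l^*};l^*\le j\mid\F_i]\le2r .
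\]
In particular, $\eta(r)=0$ implies $B\le2r$. This shows that $\eta(B/3)>0$.

If $f$ vanishes on $\{\rho>r\}$, then $h_lf_l^2=\tilde h_lf_l^2$. Let $F_l=\max_{i\le l'\le l}f_{l'}^2$ and $F_{i-1}=0$. After a summation by parts, the left-hand side of \eqref{eq:carleson} is at most
\[
\Q\Bigl[\sum_{l=i}^j(F_l-F_{l-1})B_l\Bigm|\F_i\Bigr]\le2r\,\Q[F_j\mid\F_i]\le8r\,\Q[f^2\mid\F_i]\le8rf_i .
\]
The second inequality is Doob's maximal inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propo:loss}]
In case (ii), let $f=\one_{S>a_j}$. Define
\[
G_j=\theta f/p_j,\qquad G_{i-1}=-w_i^{-1}\log\E_{i-1}e^{-w_iG_i}.
\]
Iterating Lemma~\ref{lem:block}(ii) shows that, in both cases, the quantity to be bounded is at most $G_0$.

By Jensen's inequality, $0\le G_i\le\theta h_i/p_i$. We set
\[
u_i=1-e^{-w_iG_i},\qquad\theta_i=\theta w_ih_i/p_i,\qquad\phi_i=u_i/\theta_i\in[0,1],
\]
where $\phi_i$ is defined $\Q$-almost surely. We also set $\phi_{j+1}=f$ and $y_i=\theta_i\Q[\phi_{i+1}\mid\F_i]$.

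For $i<j$, let $b=w_i/w_{i+1}\ge2$, which is $\F_i$-measurable. The recursion reads
\[
y_i=b\,\E_iu_{i+1}=b\bigl(1-(1-u_i)^{1/b}\bigr).
\]
The last expression increases with $b$, so it lies between $2(1-\sqrt{1-u_i})$ and $-\log(1-u_i)$. For $i=j$ we have $y_j=-\log(1-u_j)$. Therefore
\begin{equation}\label{eq:rec}
y_i-\frac{y_i^2}2\le u_i\le y_i-\frac{u_i^2}4\quad(0\le i\le j),\qquad u_j\le y_j-\frac{u_j^2}2 .
\end{equation}
Finally,
\begin{equation}\label{eq:G0}
G_0=\theta\phi_0\,\frac x{1-e^{-x}},\qquad\text{where }x=w_0G_0\le\theta w_0 .
\end{equation}

(i) By \eqref{eq:rec}, $\phi_i(1+u_i/4)\le\Q[\phi_{i+1}\mid\F_i]$. In particular $\phi$ is a $\Q$-submartingale, and $\phi_0\le\Q[\phi_\sigma;\sigma\le j]$. From time $\sigma$ on,
\[
\phi_i\prod_{\sigma\le l<i}(1+u_l/4)^{-1}
\]
is also a submartingale.

Let $\delta=2/\sqrt{\theta t}$. We stop this second submartingale at the first $i\in[\sigma,j]$ with $\phi_i\le\delta$, or at $j+1$ if there is no such $i$. In the first case its value is at most $\delta$. In the second case $\sum_{l=\sigma}^j u_l\ge\theta\delta\Sigma$, so its value is at most $f/(1+\theta\delta\Sigma/4)$. This is again at most $\delta$ if $\Sigma\ge t$. Hence
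\[
\phi_0\le\Q[f;\Sigma<t]+\delta\,\Q(\sigma\le j).
\]
We conclude with \eqref{eq:G0} and the inequality $x/(1-e^{-x})\le1+x$.

(ii) Here $\theta_i=\theta'h_i$, with $\theta'=\theta/(2n)\le1/(10B)$. The lower bound in \eqref{eq:rec} gives $\phi_i\ge\Q[\phi_{i+1}\mid\F_i]-\theta'h_i/2$. Therefore, for all $i\ge0$,
\[
\phi_i\ge1-\theta'(B+1)/2\ge0.9 .
\]
We divide the upper bounds in \eqref{eq:rec} by $\theta_i$, take expectations and sum over $i$. Since $h_0=h_j=1$, we obtain $\phi_0\le1-0.2\,\theta'(\Q[R]+2)$.

In \eqref{eq:G0} we have $x\le\theta'\le0.1$, so $x/(1-e^{-x})\le1+0.51\,\theta'$. As $\Q[R]\ge1$, it follows that $G_0\le\theta(1-0.09\,\theta'\Q[R])$. This implies the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propo:tilt}]
Let $n'=\lfloor n/(16k)\rfloor\ge n/(32k)$, and let $d_i=x_{i+1}-x_i$. Then $d_i$ is a test function of order $i$, and
\begin{equation}\label{eq:d}
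0\le d_i\le3h_i/r,\qquad\sum_{i<j}d_i\le\one_{\sigma\le j}.
\end{equation}

\emph{Construction.} In block $i+1$, where $1\le i<j$, we move the amplification from $\psi_i$ to $\psi_{i+1}$ in $n'$ increments. A counter $s$ is set to $0$ at the start of the block. An iteration of this block is \emph{examined} if $\tau>i$, if $s<n'$, and if the procedure has not been abandoned. All other iterations use uniform selection.

At an examined iteration, we define for each survivor
\[
\Psi^\ell_s=\bigl(1+D(x_i+d_is/n')\bigr)^2(X^\ell),\qquad v_\ell=\frac{\Psi^\ell_{s+1}}{\Psi^\ell_s}-1,\qquad\alpha_\ell=\frac nk\,v_\ell .
\]
Bars denote averages over the $n-k$ survivors. The \emph{cost} of the iteration is $k\,\overline{\alpha^2}$. There are three possibilities.
\begin{itemize}
\item If the total cost of the examined iterations, in all blocks and including this one, exceeds $b$, the procedure is abandoned. Selection is uniform from then on. This is the event $\mathcal A$.
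\item Otherwise, if $\bar\alpha>1$, the iteration is \emph{skipped}: selection is uniform and $s$ is unchanged.
\item Otherwise the iteration is \emph{tilted}: $s$ increases by $1$, and
\[
\beta_\ell=\frac1{n-k}\Bigl(1+\frac{\alpha_\ell-\bar\alpha}{1+\bar v}\Bigr).
\]
\end{itemize}
In the last case $(\beta_\ell)$ is a probability vector, since $\alpha_\ell\ge0$ and $\bar\alpha\le1$. It satisfies
\begin{equation}\label{eq:growth}
1+k\beta_\ell=\frac n{n-k}\,\frac{1+v_\ell}{1+\bar v}.
\end{equation}

\emph{The counter reaches $n'$.} A skipped iteration costs more than $k$, and $b\le kn'$. So fewer than $n'$ iterations are skipped, and only the first $2n'$ iterations of a block can be examined.

Suppose that $\tau>i+1$, and let $J$ be the number of iterations in block $i+1$. By \eqref{eq:ratio},
\[
1-\frac{(J+1)k}n\le\Bigl(1-\frac kn\Bigr)^{J+1}\le\frac{\hat p_{i+1}}{\hat p_i}\le\frac56 .
\]
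Since $n/k\ge32$, this gives $J\ge n/(8k)\ge2n'$. Hence the counter reaches $n'$ in this block, unless the procedure is abandoned.

\emph{The weights.} By \eqref{eq:growth}, the living replicas satisfy $W^\ell=\omega\Theta/\Psi^\ell$. Here $\Theta\ge1$ is the product of the factors $1+\bar v$ over the tilted iterations, and $\Psi^\ell$ is the product of the factors $1+v$ along the ancestry of $\ell$.

The second product telescopes, because $x_i$ and $d_i$ are inherited by children. By the previous paragraph, $\Psi^\ell=\Psi^\ell_s$ at each examined iteration. Likewise, $1\le\Psi^\ell\le\psi_i(X^\ell)$ throughout block $i$, and $\Psi^\ell=\psi_j(X^\ell)$ at level $a_j$ on $\{\tau>j\}\setminus\mathcal A$.

There are at most $Nn'$ tilted iterations, and their total cost is at most $b$. By the Cauchy--Schwarz inequality,
\[
\log\Theta\le\frac1n\sum_{\text{tilted}}k\bar\alpha\le\frac1n\sqrt{Nn'k\,b}\le\log\kappa .
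\]
This proves (ii) and (iii).

\emph{The mean cost.} We have $1+v_\ell=(1+t_\ell)^2$, where
\[
t_\ell=\frac{Dd_i(X^\ell)}{n'\sqrt{\Psi^\ell}}\le\frac{32kD}n\le1 .
\]
Here we use $k\le\sqrt n$ and $D\le\sqrt n/32$. It follows that $v_\ell\le3t_\ell$, and that $\alpha_\ell^2\le96^2D^2d_i^2(X^\ell)/\Psi^\ell$.

At an examined iteration of block $i+1$, we have
\[
\frac1{\Psi^\ell}\le\frac{W^\ell}\omega,\qquad\omega\ge\frac{3p_i}{4n}\Bigl(1-\frac{2n'k}n\Bigr)\ge\frac{p_i}{2n}.
\]
The cost of the iteration is therefore at most
\[
\frac{4\cdot96^2\,kD^2}{p_i}\sum_{\ell\text{ living}}W^\ell d_i^2(X^\ell).
\]
During block $i+1$, the last sum is a non-negative supermartingale, since deaths decrease it and selection steps preserve its mean. By \eqref{eq:unbiased} and \eqref{eq:d}, its initial mean is
\[
\E[d_i^2]\le\frac3r\,\E[d_ih_i]=\frac{3p_i}r\,\Q[d_i].
\]
We sum over at most $2n'\le n/(8k)$ iterations per block, and then over the blocks. By \eqref{eq:d}, the mean total cost under $\tP$ is at most
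\[
\frac32\cdot96^2\,\frac{nD^2}r\sum_{i<j}\Q[d_i]\le\frac{C_0\,nmD^2}r .
\]
Markov's inequality gives the bound on $\tP(\mathcal A)$.

Finally, $\tP$ and $\PP$ differ only in the choice of the parents at tilted iterations. The relative entropy of one such choice is at most its $\chi^2$-divergence, which is at most $\overline{\alpha^2}$. By the chain rule, $\Ent(\tP\mid\PP)$ is at most the mean total cost. This proves (i).
\end{proof}

\section{Conclusion and perspectives}\label{sect:conclusion}

Under Assumption~\ref{ass} and for $k\le\sqrt n$, the deviations of AMS, maximized over the thresholds $a_1,\dots,a_N$, are governed by the resistance of the reactive trajectories. Theorem~\ref{th:main} holds at every sample size, and Theorem~\ref{th:rate} gives the large deviations rate up to universal factors. In the idealized setting the resistance is deterministic, which explains why variance and large deviations lead to the same conclusions in \cite{B}. For a general importance function they can differ by almost a factor $1/p$.

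Several questions remain. Our lower bounds use many small selection steps in each block, and we do not know whether the condition $k\le\sqrt n$ can be substantially relaxed. Markov chains in discrete time are not covered, because ties between scores then have positive probability. Finally, Section~\ref{sect:single} shows that the error at a single threshold depends on which misleading channels a system of size $n$ is able to discover. A two-sided estimate for that error would have to take this effect into account.

\end{document}
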